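# Functional ANOVA spline regression under marginal conditions on the design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of spline regression in functional ANOVA models assumes that the joint distribution of all $L$ covariates dominates a multiple of Lebesgue measure. We ask for which $k$ it is enough that the $k$-dimensional marginal densities be bounded away from zero and infinity. For additive models the answer is exactly $k>L/2$. With interactions of order $d$, the threshold for $L-k$ is of order $L/d^2$. If $L-k<L/(2d^2)$, least-squares splines estimate every component at the usual rate, even when the design is singular. If $L-k\ge 9L/d^2$, even a polynomial regression function can be unidentifiable.

*Keywords:* Additive models; Concurvity; Functional ANOVA models; Hypergraph removal lemma; Least-squares projection

## 1. Introduction

A functional ANOVA model writes a regression function of $L$ variables as a sum of functions of at most $d$ variables. The rate of convergence of spline estimators then depends on $d$ and not on $L$ (Stone, 1985, 1994; Huang, 1998). The assumption on the design, however, remains $L$-dimensional. Condition 3 of Huang (2003) asks that the joint distribution of the covariates dominate a multiple of Lebesgue measure. Yet the inner product of two functions in the model involves only marginals of dimension $d'\le 2d$, and it is $d'$ that governs the number of knots in that paper. This suggests a question. Can the condition on the design be imposed on marginals only, and if so, on marginals of what dimension?

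What has to be excluded is concurvity, exact or approximate: a nontrivial function in the model that vanishes, or nearly vanishes, on the design (Buja et al., 1989). Chastaing et al. (2012) and Ferrere et al. (2026), like the papers above, exclude it by a lower bound on the joint density. Hooker (2007) obtains uniqueness from a condition on the joint support, and Il Idrissi et al. (2025) assume nondegeneracy of the angles between the component spaces. In additive models, conditions on bivariate densities give compactness of the conditional expectation operators (see, e.g., Mammen et al., 1999), but this still allows a finite-dimensional space of concurvities. Dong and Ma (2023) bound the extrapolation error of additive models through the conditioning of a kernel built from bivariate marginals. We know of no result that determines when bounds on marginal densities alone are sufficient.

In this paper we answer the question exactly for additive models, and up to an absolute constant factor for models with interactions. The dimension $d'$ is in general not enough. Additive models need marginals that contain more than half of the covariates, and models of order $d$ need marginals that contain all but a fraction of order $d^{-2}$. No joint density is required.

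Section 2 states the main results, and Section 3 applies them to spline regression. The positive result is proved in Section 4. The designs that show its sharpness are constructed in Section 5.

*Notation.* We write $[L]=\{1,\dots,L\}$, $x_u=(x_l)_{l\in u}$, and $\#u$ for the size of $u$. The relation $a_n\lesssim b_n$ means $a_n=O(b_n)$, and $a_n\asymp b_n$ means that it holds in both directions.

## 2. The main results

Let $X=(X_1,\dots,X_L)$ take values in $\mathcal X=[0,1]^L$. We call its distribution the design. Let $Y$ be a real response and put $\mu(x)=E(Y\mid X=x)$.

*Condition 1:* The data are $n$ independent copies of $(X,Y)$.

*Condition 2:* $\sup_x E(Y^2\mid X=x)<\infty$.

Set $\langle f,g\rangle=E[f(X)g(X)]$ and $\|f\|^2=\langle f,f\rangle$, and let $\|\cdot\|_n$ be the empirical version of this norm. The Lebesgue inner product and norm are $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$. For a collection $\mathcal U$ of subsets of $[L]$, consider the following condition.

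*Condition 3($\mathcal U$):* There is a constant $M$ such that, for each $u\in\mathcal U$, $X_u$ has a density $p_u$ with $M^{-1}\le p_u\le M$ on $[0,1]^u$.

The same bounds then hold for every subset of a member of $\mathcal U$. When $\mathcal U$ consists of all sets of size $k$, we write Condition 3($k$). Define

$$\kappa(\mathcal U)=\min_w\max_{u\in\mathcal U}\sum_{l\in u}w_l ,$$

where $w$ ranges over probability vectors on $[L]$. For the sets of size $k$, $\kappa=k/L$.

For $d\le L$, let $\mathbb H_d$ be the space of functions *of order $d$*. These are the sums $\sum_{\#s\le d}h_s(x_s)$ with each $h_s$ Borel and Lebesgue square-integrable. Every $h\in\mathbb H_d$ has the classical Lebesgue-orthogonal decomposition $h=\sum_{\#s\le d}\Pi_sh$, where $\Pi_sh$ depends only on $x_s$ and integrates to zero in each of these variables. Suppose that $p_s\le M$ whenever $\#s\le d$. Decomposing each $h_s$ separately shows that this identity also holds almost surely at $X$. Hence

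$$\|h\|^2\le 2^LM\|h\|_2^2,\qquad h\in\mathbb H_d. \tag{1}$$

The issue is the reverse inequality.

**Theorem 1.** *Assume one of the following:*

(i) *$d=1$, and Condition 3($\mathcal U$) holds with $\kappa(\mathcal U)>1/2$;*

(ii) *$d\ge1$, and Condition 3($k$) holds with $L-k<L/(2d^2)$.*

*Then there is a constant $c>0$, depending only on $L$ and $M$, such that*

$$\|h\|\ge c\,\|h\|_2,\qquad h\in\mathbb H_d. \tag{2}$$

**Theorem 2.** (i) *If $\kappa(\mathcal U)\le1/2$, there are a design satisfying Condition 3($\mathcal U$) and a bounded $h\in\mathbb H_1$ with $\|h\|=0<\|h\|_2$.*

(ii) *Let $1\le d\le k<L$. Suppose that $k<L/2$, or that $d\ge2$ and $k<3L/4$, or that $L-k\ge9L/d^2$. Then there are a design satisfying Condition 3($k$) and a nonzero polynomial $h\in\mathbb H_d$ with $h(X)=0$ almost surely.*

Let $k_*(L,d)$ be the least $k\ge d$ for which Condition 3($k$) implies (2). The two theorems give

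$$k_*(L,1)=\lfloor L/2\rfloor+1,\qquad \frac{L}{2d^2}-1\le L-k_*(L,d)<\frac{9L}{d^2}.$$

For two-factor interactions, $3L/4\le k_*(L,2)\le 7L/8+1$. Marginals that omit a single covariate suffice when $d<\sqrt{L/2}$, and they do not suffice when $3\sqrt L\le d<L$. We do not determine the exact value of $k_*$ for $d\ge2$. The proof also gives no numerically useful value of $c$, because it uses the hypergraph removal lemma.

For additive models the theorems settle every collection $\mathcal U$. For example, split the covariates into three blocks. The three marginals that each contain two blocks suffice, since $\kappa=2/3$. Two proper marginals never suffice, however much they overlap.

The upper bound in Condition 3($k$) cannot be dropped for any $k<L$. To see this, choose $l$ uniformly from $[L]$, let $Z_j$, $j\ne l$, be independent standard normal variables, and put $Z_l=-\sum_{j\ne l}Z_j$. Set $X_j=\Phi(Z_j)$ for all $j$, where $\Phi$ is the standard normal distribution function. Every $(L-1)$-dimensional marginal dominates $L^{-1}$ times Lebesgue measure, but $\sum_j\Phi^{-1}(X_j)=0$.

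## 3. Application to spline regression

Let $\mathcal S$ be a collection of subsets of $[L]$ that is closed under taking subsets, and let $d=\max_{s\in\mathcal S}\#s$. Let $H_s$ be the space of square-integrable functions of $x_s$, and put $H=\sum_{s\in\mathcal S}H_s$. On each axis take the splines of degree $m$ with $J_n\to\infty$ simple interior knots and bounded mesh ratio. Let $G_s$ be their tensor product over $l\in s$, and put $G=G_n=\sum_{s\in\mathcal S}G_s$. The estimator $\hat\mu$ is a least-squares fit from $G$.

Under the hypotheses of Theorem 1, the norms $\|\cdot\|$ and $\|\cdot\|_2$ are equivalent on $H$. Every sum of spaces $H_s$ is complete in the second norm, and therefore in the first. So the projection $\mu^*$ of $\mu$ onto $H$ exists and is determined Lebesgue almost everywhere. Successive projections, starting from the largest sets, give each $h\in H$ an ANOVA decomposition $h=\sum_sh_s$. Here $h_s\in H_s$ is orthogonal in $\langle\cdot,\cdot\rangle$ to $H_r$ for every $r\subsetneq s$.

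This decomposition is stable. Since $h_s-\Pi_sh_s\in\sum_{r\subsetneq s}H_r$, we have $\|h_s\|\le\|\Pi_sh_s\|$. Also $\Pi_sh=\sum_{r\supseteq s}\Pi_sh_r$. Thus

$$\|h_s\|_2\le M\|\Pi_sh_s\|_2\le M\Big(\|h\|_2+\sum_{r\supsetneq s}\|h_r\|_2\Big).$$

Downward induction on $\#s$, followed by (2), gives

$$\sum_{s\in\mathcal S}\|h_s\|_2\le C(L,M)\,\|h\|. \tag{3}$$

In particular, the decomposition is unique. Stone (1994) obtained such an inequality from bounds on the joint density.

We use Theorem 1 of Huang (2003), which requires one more condition.

*Condition 4:* $\sup_{g\in G,\ \|g\|>0}\big|\,\|g\|_n^2/\|g\|^2-1\big|=o_P(1)$.

That theorem states that, under Conditions 1, 2 and 4, for any choice of $g^*\in G$,

$$\|\hat\mu-\mu^*\|_n^2+\|\hat\mu-\mu^*\|^2=O_P\Big(\{1+\|g^*\|_\infty^2\}\frac{\dim G}{n}+\|g^*-\mu^*\|^2\Big). \tag{4}$$

Below, $B^\alpha_{2,\infty}$ is the Besov class of functions whose $L_2$ modulus of smoothness, of an integer order greater than $\alpha$, is $O(\tau^\alpha)$ at step $\tau$.

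**Corollary 1.** *Assume Conditions 1 and 2 and the hypotheses of Theorem 1. Suppose that each component $\mu_s^*$ is bounded and lies in $B^\alpha_{2,\infty}$, where $0<\alpha<m+1$. If $J_n^d\log J_n/n\to0$, then*

$$\|\hat\mu-\mu^*\|_n^2+\|\hat\mu-\mu^*\|^2+\|\hat\mu-\mu^*\|_2^2+\sum_{s\in\mathcal S}\|\hat\mu_s-\mu_s^*\|_2^2=O_P\Big(\frac{J_n^d}{n}+J_n^{-2\alpha}\Big).$$

*For $J_n\asymp n^{1/(2\alpha+d)}$, the right side is $O_P(n^{-2\alpha/(2\alpha+d)})$.*

**Proof.** For $g\in G$, each $\Pi_sg$ lies in $G_s$, so it is a polynomial of bounded degree on boxes of volume at least a constant times $J_n^{-d}$. Hence $\|g\|_\infty^2\lesssim J_n^d\|g\|_2^2$. By Theorem 1, $\|g\|_\infty^2\le A_n\|g\|^2$ on $G$, with $A_n\lesssim J_n^d$. Under this bound, Theorem 1 of Cohen et al. (2013) shows that the supremum in Condition 4 exceeds $\delta\in(0,1)$ with probability at most $2(\dim G)\exp(-c_\delta n/A_n)$, where $c_\delta>0$. Since $\dim G\asymp J_n^d$, Condition 4 holds.

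As in Huang (2003), the quasi-interpolants of Dahmen et al. (1980) provide uniformly bounded $g_s^*\in G_s$ with $\|g_s^*-\mu_s^*\|_2\lesssim J_n^{-\alpha}$. Apply (4) with $g^*=\sum_sg_s^*$, using (1) for the approximation error. Then apply (2) and (3) to $\hat\mu-\mu^*$. □

The replacement of the exponent $d'$ by $d$ in the condition on $J_n$ comes from the known matrix inequality just cited. What is new in Corollary 1 is the condition on the design.

In the setting of Theorem 2(ii), the regression functions $0$ and $h$ give the same distribution of the data. No estimator is then consistent in $\|\cdot\|_2$, or for all the components, even over polynomials of order $d$. One might hope that least squares is still well behaved in the prediction norm $\|\cdot\|$. The next result, proved in Section 5.2, shows that this can fail too, however slowly $J_n$ grows.

**Corollary 2.** *Let $(L,k,d)$ be as in Theorem 2(ii), and let $\mathcal S$ consist of all sets of size at most $d$. Let $m\ge2$, and let the knots be equally spaced with $J_n+1$ a power of two. There is a design satisfying Condition 3($k$) such that, with probability tending to one along a subsequence, $G$ contains a function $g$ with $\|g\|_n=0<\|g\|$. Thus Condition 4 fails, and on this event the set of least-squares fits is unbounded in $\|\cdot\|$.*

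## 4. Proof of Theorem 1

The proof has three parts. Lemma 1 is a version of (2) in the maximum norm. Lemma 2 transfers it to $L_2$ for functions with bounded components. Lemma 3 shows that, if the best constant in (2) is small, then a function attaining it has bounded components.

*Reductions:* Case (ii) with $d=1$ is contained in case (i). In case (ii), let $\mathcal U$ be the collection of sets of size $k$, and put $t=L-k$. The theorem is trivial if $[L]\in\mathcal U$, so assume otherwise.

Every set of size at most $2d$ is then contained in a member of $\mathcal U$. In case (i), this follows by putting weight $1/2$ on each of two coordinates. In case (ii), $k>(2d^2-1)t$ gives $k\ge2d$. Hence

$$M^{-1}\le p_v\le M\qquad\text{whenever }\#v\le2d. \tag{5}$$

Divide each axis into $q$ equal intervals. The step functions of order $d$ on these grids, $q\ge1$, are dense in $\mathbb H_d$ for $\|\cdot\|_2$. By (1), it suffices to prove (2) for them with a constant that does not depend on $q$. For the rest of this section, therefore, $X$ takes values in $[q]^L$. The uniform probability $U$ replaces Lebesgue measure, and densities are taken relative to $U$.

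*The maximum norm:* A *configuration* consists of a point $x\in[q]^L$ and, for each $u\in\mathcal U$, a point $x^u$ that agrees with $x$ on $u$. Its *box* is $B=\prod_lB_l$, where $B_l=\{x_l\}\cup\{x^u_l:u\in\mathcal U\}$.

**Lemma 1.** *There is $\rho\in(0,1)$, depending only on $L$, such that for every configuration and every $h\in\mathbb H_d$,*

$$|h(x)|\le\rho\max_B|h|+\max_{u\in\mathcal U}|h(x^u)|.$$

For $d=1$, the argument is related to the length inequality for random variables with constant sum (Wang and Wang, 2016). For $d\ge2$, it is the symmetrization argument of Nisan and Szegedy (1994), in the form used by Kothari et al. (2026).

**Proof.** In case (i), write $h=\sum_lf_l(x_l)$, and let $o_l$ be the oscillation of $f_l$ on $B_l$. Then $\sum_lo_l=\max_Bh-\min_Bh\le2\max_B|h|$. By the definition of $\kappa$, some $u\in\mathcal U$ satisfies

$$|h(x)-h(x^u)|\le\sum_{l\notin u}o_l\le(1-\kappa)\sum_lo_l\le2(1-\kappa)\max_B|h|,$$

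and $2(1-\kappa)<1$.

In case (ii) with $d\ge2$, put $b=2d^2$. Choose disjoint sets $T_1,\dots,T_b\subset[L]$ of size $t$, with complements $u_1,\dots,u_b$. For $z\in\{0,1\}^b$, modify $x$ by replacing $x_{T_j}$ with $x^{u_j}_{T_j}$ whenever $z_j=1$, and let $F(z)$ be the value of $h$ at the resulting point of $B$. Then $F$ is a multilinear polynomial of degree at most $d$. Also $F(0)=h(x)$ and $F(e_j)=h(x^{u_j})$, where $e_j$ is the $j$th unit vector.

It suffices to show that the functional

$$\Lambda F=\frac1b\sum_{j=1}^b\{F(e_j)-F(0)\}$$

has norm less than one on the finite-dimensional space of such polynomials, with the maximum norm on $\{0,1\}^b$. Suppose instead that $\max|F|=1\le|\Lambda F|$. Let $\varphi(\theta)=EF(Z)$, where $Z$ has independent Bernoulli($\theta$) coordinates. Then $\varphi$ has degree at most $d$, $|\varphi|\le1$ on $[0,1]$, and $|\varphi'(0)|=b|\Lambda F|\ge2d^2$.

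A. A. Markov's inequality states that $|\varphi'(0)|\le2d^2$, with equality only when $\pm\varphi$ is the Chebyshev polynomial of degree $d$ for $[0,1]$ (Rivlin, 1990). As $d\ge2$, it follows that $|\varphi(\theta)|=1$ for some $\theta\in(0,1)$. This forces $F$ to be constant, so $\Lambda F=0$, a contradiction.

For each $L$ there are only finitely many pairs $(d,\mathcal U)$, so one value of $\rho$ serves for all of them. □

*Functions with bounded components:* We would like to draw $x$ uniformly, draw each $x^u$ from the design given $X_u=x_u$, and apply Lemma 1. The difficulty is that the other points of the box may then be confined to a set of negligible uniform measure. We overcome it with the hypergraph removal lemma of Gowers (2007), Nagle et al. (2006) and Rödl and Skokan (2004), in the following form (Tao, 2006, Corollary 1.14).

**Removal lemma.** *Let $I$ be a finite set, $\mathcal E$ a collection of subsets of $I$ of size $d$, and $\gamma>0$. There is $\delta_0>0$, not depending on $q$, with the following property. Let $A_e\subset[q]^e$ for $e\in\mathcal E$, and suppose that*

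$$A=\{\omega\in[q]^I:\omega_e\in A_e\text{ for all }e\in\mathcal E\}$$

*has uniform measure at most $\delta_0$. Then there are sets $N_e\subset[q]^e$, each of uniform measure at most $\gamma$, such that every $\omega\in A$ has $\omega_e\in N_e$ for some $e$.*

**Lemma 2.** *For each $K>0$ there is $\varepsilon>0$, depending only on $L$, $M$ and $K$, with the following property. If $h=\sum_{\#s=d}h_s$, $|h_s|\le K$ for all $s$, and $\|h\|_2=1$, then $\|h\|>\varepsilon$.*

**Proof.** Put $D=\binom Ld$ and $\eta=(1-\rho)/8$. We claim that for each $\delta>0$ there are $\delta',\varepsilon'>0$, depending only on $\delta$, $L$, $M$ and $K$, such that for all $a\ge1/2$,

$$\|h\|\le\varepsilon'\ \text{ and }\ U(|h|\ge a)\ge\delta\quad\Longrightarrow\quad U(|h|\ge a+\eta)\ge\delta'. \tag{6}$$

The lemma follows from the claim. Indeed, $|h|\le DK$ and $\|h\|_2=1$ give $U(|h|\ge1/2)\ge3/(4D^2K^2)$. Starting from this value of $\delta$, iterate (6) $\lceil DK/\eta\rceil$ times, and let $\varepsilon$ be the least $\varepsilon'$ encountered. If $\|h\|\le\varepsilon$, then $|h|$ exceeds $DK$ somewhere, which is impossible.

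To prove (6), identify configurations with points $\omega\in[q]^I$, where

$$I=[L]\cup\{(u,l):u\in\mathcal U,\ l\notin u\}.$$

Here $x_l=\omega_l$, and $x^u_l=\omega_{(u,l)}$ for $l\notin u$. Let $\mathcal E$ consist of the subsets of $I$ that index one of the vectors $x_s$ or $x^u_s$ with $\#s=d$. Each $e\in\mathcal E$ determines its set $s$. Give $e$ the *colour* $\lfloor Dh_s(\omega_e)/\eta\rfloor$, and call the list of all colours the *pattern* of $\omega$. The number of patterns is at most a constant $R=R(L,K)$. If two configurations have the same pattern, their values of $h(x)$ differ by at most $\eta$, and so do their values of each $h(x^u)$.

Let $Q$ be the following distribution on configurations. Draw $x$ from $U$, and then draw each $x^u$ independently from the law of $X$ given $X_u=x_u$. Then

$$Q(x^u=y)=P(X=y)/p_u(y_u)\le MP(X=y).$$

This has two consequences. First, by (5), every $\omega_e$ has density at most $M^2$ under $Q$. Second, $Q(|h(x^u)|>\eta)\le M\|h\|^2/\eta^2$.

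Take $\varepsilon'^2=\delta\eta^2/(2^{L+1}M)$. Under the hypotheses of (6), the event

$$|h(x)|\ge a,\qquad \max_u|h(x^u)|\le\eta$$

has $Q$-probability at least $\delta/2$. So some pattern that occurs on this event has $Q$-probability at least $\delta/(2R)$. Let $A$ be the set of all configurations with this pattern. It has the form required by the removal lemma, which we apply with $\gamma=\delta/(4RM^2\#\mathcal E)$. If $A$ had uniform measure at most $\delta_0$, we would have

$$Q(A)\le\sum_eQ(\omega_e\in N_e)\le\#\mathcal E\,M^2\gamma=\frac{\delta}{4R},$$

a contradiction. Hence $A$ has uniform measure greater than $\delta_0$.

Every configuration in $A$ satisfies $|h(x)|\ge a-\eta$ and $\max_u|h(x^u)|\le2\eta$. Since $a(1-\rho)\ge4\eta$, Lemma 1 gives

$$\max_B|h|\ge(a-3\eta)/\rho\ge a+\eta\qquad\text{on }A.$$

A point of $B$ is obtained by selecting, for each $l$, one of the indices $l$ and $(u,l)$. There are at most $(\#I)^L$ selections. When $\omega$ is uniform, each selection gives a uniform point of $[q]^L$. A union bound yields (6) with $\delta'=\delta_0/(\#I)^L$. □

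*The extremal function:* Let $\lambda$ be the minimum of $\|h\|^2$ over $h\in\mathbb H_d$ with $\|h\|_2=1$, and let $h$ attain it. Then

$$\langle h,g\rangle=\lambda\langle h,g\rangle_2,\qquad g\in\mathbb H_d. \tag{7}$$

For $v\subset[L]$ and $\xi\in[q]^v$, write $E_\xi\phi=q^{\#v}E[1\{X_v=\xi\}\phi(X)]$.

**Lemma 3.** *Suppose that, for some $c_1>0$,*

$$E_\xi f^2\ge c_1\|f\|_2^2 \tag{8}$$

*whenever $1\le\#v\le d$, $\xi\in[q]^v$, and $f$ is a function of order $d-\#v$ of the variables outside $v$. If $\lambda\le c_1/2$, then $\max_s\|\Pi_sh\|_\infty$ is bounded by a constant depending only on $L$, $M$ and $c_1$.*

**Proof.** Write $h_s=\Pi_sh$, and define

$$a_j=\max\{\|h_s(\xi,\cdot)\|_2:\ \#s\le d,\ v\subset s,\ \#v\le j,\ \xi\in[q]^v\}.$$

Then $a_0\le1$ and $a_d=\max_s\|h_s\|_\infty$. Fix $v$ with $\#v=j\in\{1,\dots,d\}$, and fix $\xi\in[q]^v$. On $\{x_v=\xi\}$ we have $h=f+r$, where

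$$f=\sum_{s\supseteq v}h_s(\xi,\cdot),\qquad r=\sum_{s\not\supseteq v}h_s(\xi_{s\cap v},\cdot).$$

The function $f$ has order $d-j$. Its terms are orthogonal under $U$, so each has norm at most $\|f\|_2$. Each term of $r$ has norm at most $a_{j-1}$.

The function $g=q^j1\{x_v=\xi\}f$ belongs to $\mathbb H_d$. Substituting it in (7) gives

$$E_\xi f^2-\lambda\|f\|_2^2=\lambda\langle r,f\rangle_2-E_\xi(rf).$$

By (8), the left side is at least $c_1\|f\|_2^2/2$. Every term $\phi$ of $f$ or $r$ satisfies $E_\xi\phi^2\le M\|\phi\|_2^2$, by (5) and $\#(v\cup s)\le2d$. Applying the Cauchy–Schwarz inequality term by term, we bound the right side by $4^L(M+c_1)a_{j-1}\|f\|_2$. Thus $\|f\|_2\le Ca_{j-1}$ with $C=2\cdot4^L(M+c_1)/c_1$. It follows that $a_j\le Ca_{j-1}$, and so $a_d\le C^d$. □

*Completion of the proof:* We use induction on $d$, over all $L$, $M$ and $q$, and begin by verifying (8). Let $j=\#v$. If $j=d$, then $f$ is constant and (8) holds with $c_1=1/M$. This is the only case when $d=1$.

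If $j<d$, we are in case (ii). Given $X_v=\xi$, the remaining $L-j$ variables satisfy Condition 3($k-j$) with constant $M^2$. Moreover $(L-j)-(k-j)=t$, and

$$L-j>2d^2t-j\ge2(d-j)^2t.$$

So the induction hypothesis applies to functions of order $d-j$ under the conditional law. Since $E_\xi f^2=p_v(\xi)E(f^2\mid X_v=\xi)$ and $p_v\ge1/M$, inequality (8) holds with some $c_1=c_1(L,M)$.

Now either $\lambda>c_1/2$, or Lemma 3 bounds the components of $h$. In the second case, absorb each lower-order component into one indexed by a set of size $d$. Lemma 2 then gives $\lambda>\varepsilon^2$. In both cases $\lambda$ is bounded below by a positive constant depending only on $L$ and $M$. □

## 5. Designs with concurvity

### 5.1. Additive model

**Proof of Theorem 2(i).** The minimum defining $\kappa(\mathcal U)$ is the value of a linear program with rational coefficients, so it is attained at a rational vector. After scaling, we obtain nonnegative integers $w_l$, not all zero, such that

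$$\sum_{l\in u}w_l\le\sum_{l\notin u}w_l,\qquad u\in\mathcal U.$$

Let $f_l$ take the integer values $-w_l,\dots,w_l$ on $2w_l+1$ equal subintervals of $[0,1]$, and put $h(x)=\sum_lf_l(x_l)$. Then $\|h\|_2>0$.

For $u\in\mathcal U$ and any $x_u$, the integer $-\sum_{l\in u}f_l(x_l)$ is the value of $\sum_{l\notin u}f_l$ on at least one product of subintervals. So the sections of $\{h=0\}$ at fixed $x_u$ have measure bounded away from zero. The uniform distribution on $\{h=0\}$ therefore satisfies Condition 3($\mathcal U$). □

### 5.2. ANOVA model

Let $t=L-k$. For $\#u=k$, write $(x_u,y\mathbf 1)$ for the point that equals $x_u$ on $u$ and has all other coordinates equal to $y$. We first construct a function of order $d$ whose sign can be decided by any $t$ variables, whatever the values of the others.

Binary variables cannot do this at the required order. Suppose that a function on $\{-1,1\}^L$ vanishes at one end of every edge of the cube, or changes sign along that edge. Summing the products of its values over the edges shows that its Fourier coefficients satisfy $\sum_s(L-2\#s)\hat h_s^2\le0$. Its order is thus at least $L/2$, unless it is zero. With many-valued variables we reach order about $\sqrt L$ when $t=1$.

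The construction uses a tournament, which is a set in which exactly one of any two distinct elements beats the other. It was suggested by the fact that a dominating vertex of a directed graph on $L$ vertices can be found with about $\sqrt L$ quantum queries (Sun et al., 2004). That result is not used in the proof.

**Lemma 4.** *Let $d\ge2$ and $L/2\le k<L$. Suppose that $t>L/4$ or $t\ge9L/d^2$. Then there is $h_0\in\mathbb H_d$, with continuous summands, such that $y\mapsto h_0(x_u,y\mathbf 1)$ takes both positive and negative values on $[0,1]$, for every $u$ of size $k$ and every $x_u$.*

**Proof.** We first find a polynomial $\psi$ of degree at most $d-1$, and a convex function $\Psi\ge|\psi|$ on $[t,L-1]$, such that

$$\sum_{r=0}^{t-1}\psi(r)>\sum_{r=t}^{L-1}\Psi(r). \tag{9}$$

If $t>L/4$, take $\psi(r)=t+(L-1)/2-r$ and $\Psi=|\psi|$. The left side of (9) is $t(t+L)/2$. Since $k\ge L/2$, the right side is $\lfloor L^2/4\rfloor-tk/2$. The difference is $tL-\lfloor L^2/4\rfloor>0$.

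If $t\ge9L/d^2$, put $N=\lceil d/2\rceil$, so that $t\ge9L/(4N^2)$. Define $\psi$ through the Jackson kernel:

$$\psi(L\sin^2\theta)=\Big(\frac{\sin N\theta}{\sin\theta}\Big)^4.$$

This is a polynomial of degree $2(N-1)\le d-1$, and $0\le\psi(r)\le\Psi(r):=L^2/r^2$ on $(0,L]$. From $|\sin j\theta|\le|j\sin\theta|$ we get

$$\Big(\frac{\sin N\theta}{\sin\theta}\Big)^2=N^2-2\sum_{i,j=1}^N\sin^2\{(i-j)\theta\}\ge N^2\Big(1-\frac{N^2\sin^2\theta}{3}\Big).$$

Using $z^2\ge2z-1$, we obtain $\psi(r)\ge N^4\{1-2N^2r/(3L)\}_+$ on $[0,L]$. This lower bound is nonincreasing and vanishes for $r\ge t$. So the left side of (9) is at least its integral, which is $\frac34N^2L$. Since $\sum_{r\ge t}r^{-2}\le\pi^2/(6t)$, the right side is at most $\frac{2\pi^2}{27}N^2L<\frac34N^2L$. This proves (9).

By a theorem of Erdős (1963), there is a finite tournament $V$ in which any $2k$ or fewer elements are all beaten by a single element. Let $\Sigma=V\times\{-1,1\}$. Given letters $\sigma_l=(v_l,z_l)\in\Sigma$, $l\in[L]$, say that $j$ *defeats* $l$ if $v_j$ beats $v_l$, or if $v_j=v_l$ and $j<l$. Let $r_l$ be the number of indices that defeat $l$, and set

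$$F(\sigma)=\sum_{l=1}^Lz_l\,\psi(r_l).$$

Each $r_l$ is a sum over $j$ of functions of $(v_j,v_l)$. Hence $F$ has order $d$ as a function of the $L$ letters.

Suppose that all letters outside $u$ equal $(v^*,z^*)$, where $v^*$ beats $v_l$ for every $l\in u$. Then the numbers $r_l$, $l\notin u$, are $0,1,\dots,t-1$. The numbers $r_l-t$, $l\in u$, count the losses in a tournament on $u$. Any $j$ of them sum to at least $\binom j2$, with equality when $j=k$ (Landau, 1953). They are therefore majorized by $(0,1,\dots,k-1)$, and convexity gives

$$\sum_{l\in u}|\psi(r_l)|\le\sum_{l\in u}\Psi(r_l)\le\sum_{r=t}^{L-1}\Psi(r).$$

By (9), $F(\sigma)$ has the sign of $z^*$.

Finally, place the letters at equally spaced nodes of $[0,1]$, including both endpoints. Let $\phi_\sigma$ be the piecewise linear hat function at the node of $\sigma$, and define

$$h_0(x)=\sum_{\sigma\in\Sigma^L}F(\sigma)\prod_l\phi_{\sigma_l}(x_l).$$

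The hat functions sum to one, so $h_0$ has order $d$ and continuous summands. At most two of them are nonzero at each $x_l$. Given $x_u$, choose $v^*$ to beat the at most $2k$ elements of $V$ that occur in the corresponding letters. If $y$ is the node of $(v^*,z^*)$, then $h_0(x_u,y\mathbf 1)$ has the sign of $z^*$. □

**Lemma 5.** *Under the hypotheses of Theorem 2(ii), there is a polynomial $h\in\mathbb H_d$ with the following property. For every $u$ of size $k$ and every $x_u\in[0,1]^u$, there is $y\in(0,1)$ such that $h$ vanishes at $(x_u,y\mathbf 1)$ and none of its $L$ partial derivatives vanishes there.*

**Proof.** If $k<L/2$, take $h(x)=\sum_l(x_l-1/2)$. Otherwise Lemma 4 applies. Put $R=k+1$, and divide $[0,1]$ into $R$ equal closed intervals. Let $\zeta$ be a continuous function that maps each of them onto $[0,1]$. On every segment $\{(x_u,y\mathbf 1):0\le y\le1\}$, the function $h_0(\zeta(x_1),\dots,\zeta(x_L))$ takes both signs within each of the $R$ intervals. By compactness, this property survives uniformly small perturbations.

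Approximate the summands by polynomials. Let $\mathcal P$ be the space of polynomials in $\mathbb H_d$ of total degree at most some sufficiently large integer, which we take to be at least $2R$. We obtain a nonempty open set $\Omega\subset\mathcal P$ whose members have, on every segment, at least $R$ distinct zeros with $0<y<1$.

Fix $u$ and indices $l_1,\dots,l_R\in[L]$. For $x_u\in\mathbb R^u$ and distinct $y_1,\dots,y_R$, put $\xi^i=(x_u,y_i\mathbf 1)$, and consider the equations

$$h(\xi^i)=0,\qquad\partial_{l_i}h(\xi^i)=0,\qquad i=1,\dots,R. \tag{10}$$

These are $2R$ linearly independent conditions on $h\in\mathcal P$. To see this, fix $l_0\notin u$ and put $\pi_i(x)=\prod_{j\ne i}(x_{l_0}-y_j)^2$. Since $d\ge2$, both $\pi_i$ and $(x_{l_i}-\xi^i_{l_i})\pi_i$ belong to $\mathcal P$. They vanish, with their gradients, at $\xi^j$ for $j\ne i$. At $\xi^i$, their values and $l_i$th derivatives form a nonsingular triangular matrix.

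The solutions $(h,x_u,y_1,\dots,y_R)$ of (10) thus form a smooth manifold of dimension

$$\dim\mathcal P+k+R-2R=\dim\mathcal P-1.$$

Its projection to $\mathcal P$ has measure zero. Choose $h\in\Omega$ outside these projections for all of the finitely many choices of $u,l_1,\dots,l_R$. Among any $R$ distinct zeros of $h$ on a segment, there is then one at which no partial derivative vanishes. □

**Proof of Theorem 2(ii).** Take $h$ from Lemma 5. Call a closed box $W\subset\mathcal X$ with nonempty interior *good for $u$* if it has two properties:

- No partial derivative of $h$ vanishes on $W$.
- For some $l_0\notin u$, $h$ is positive on one of the two faces of $W$ perpendicular to the $l_0$th axis, and negative on the other.

Around each zero $(x_u,y\mathbf 1)$ given by Lemma 5 there is a good box whose projection is a neighbourhood of $x_u$ relative to $[0,1]^u$. By compactness, for each $u$ of size $k$ we can select finitely many good boxes whose projections cover $[0,1]^u$.

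In a good box, the zero set of $h$ is the graph $x_{l_0}=\varphi(x_{[L]\setminus\{l_0\}})$ of a $C^1$ function over a face. The partial derivatives $-\partial_lh/\partial_{l_0}h$ of $\varphi$ are bounded away from zero. Lift the uniform distribution on the face to the graph. Every $(L-1)$-dimensional marginal of the lifted distribution has a bounded density. This is immediate if the omitted coordinate is $l_0$. If it is $l\ne l_0$, it follows by changing variables from $x_l$ to $\varphi$, which is strictly monotone in $x_l$. The marginal on $u$ is uniform on the projection of the box.

Let the design be the average of the lifted distributions over all selected boxes and all $u$. It is carried by $\{h=0\}$. Its $k$-dimensional marginal densities are bounded above, and the covering property bounds them below. □

**Proof of Corollary 2.** The selected boxes remain good when $h$ is replaced by any function $\tilde h$ sufficiently close to it in $C^1(\mathcal X)$. So the zero set of every such $\tilde h$ carries a design satisfying Condition 3($k$).

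Since $m\ge2$, the polynomial $h$ can be approximated as closely as we wish in $C^1$ by some $g_1\in G_{n_1}$, with $n_1$ large. Choose $n_1<n_2<\cdots$ so that $J_{n_\nu}$ increases and

$$\tau_\nu:=\frac{1}{J_{n_{\nu+1}}+1}\le\frac{2^{-\nu}}{n_\nu}.$$

The spaces $G_{n_\nu}$ are nested, and $b_\nu(x)=2^{-\nu}(\tau_\nu-x_1)_+^m$ belongs to $G_{n_{\nu+1}}$. For small $\epsilon>0$, put $\tilde h=g_1-\epsilon\sum_{j\ge1}b_j$, and take a design carried by $\{\tilde h=0\}$ as above.

The function $g_\nu=g_1-\epsilon\sum_{j<\nu}b_j$ belongs to $G_{n_\nu}$. Almost surely $g_\nu(X)=\epsilon\sum_{j\ge\nu}b_j(X)$, which is nonzero exactly when $X_1<\tau_\nu$. Hence $\|g_\nu\|>0$, while

$$P(\|g_\nu\|_{n_\nu}>0)\le Mn_\nu\tau_\nu\to0.$$

When $\|g_\nu\|_{n_\nu}=0$, adding any multiple of $g_\nu$ to a least-squares fit gives another least-squares fit. □
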